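# Random media realize the Cox neighborhood probabilities exactly for dimensionalities d ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ranks that two random points assign to each other as neighbors. For a Poisson process in $d$ dimensions their statistics are the Cox probabilities $P_{m,n}$, whose formula makes sense for every real $d\ge0$. We ask for which $d$ it describes an actual random medium. A medium consists of independent, identically distributed points with any symmetric, tie-free distance, which may involve independent link variables but not the number $N$ of points. We prove that the formula is the $N\to\infty$ limit for some medium if and only if $1\le d\le\infty$. If the limits of $P_{1,1}$ and $P_{1,2}$ agree with the formula for some $d$, so do all the others. For each finite $d>1$, infinitely many media with different local structures share these probabilities. At $d=1$ there is rigidity: the limits $2/3$ and $2/9$ force the graph of mutual neighbors, at each single small scale, to have asymptotically the subgraph statistics of random points on a line.

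## 1. Introduction

Consider $N$ random points, each of which ranks the others by distance. Pick a point, go to its $n$th neighbor, and let $P^N_{m,n}$ be the probability that this neighbor ranks the starting point $m$th. For uniform points in a $d$-dimensional cube, the *random point problem* (RPP), the thermodynamic limit $N\to\infty$ gives the *Cox probabilities* [1, 2]

$$
\mathrm{cox}_{m,n}(p)=\sum_{i=0}^{\min(m,n)-1}\frac{(m+n-2-i)!}{i!\,(m-1-i)!\,(n-1-i)!}\,\frac{(1-p)^i\,p^{\,m+n-2-2i}}{(1+p)^{m+n-1-i}} . \tag{1}
$$

The parameter is the fraction of a ball left uncovered by an equal ball centered on its surface. Terçariol, Kiipper and Martinez [2] expressed it as a normalized incomplete beta function, $p=p_d=I_{1/4}(1/2,(d+1)/2)$. This is continuous and strictly increasing in the real variable $d$, with $p_0=1/3$, $p_1=1/2$ and $p_\infty=1$.

They identified $d=\infty$ with the *random link model* (RLM), in which all distances are independent. They also tabulated the opposite end, $d=0$, where $P_{1,1}=3/4$ and $P_{1,2}=3/16$, but gave no model for it. This raises our question: *for which real $d$ is there a medium whose neighborhood probabilities are given by Eq. (1)?*

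We allow a wide class of models. A *medium* has independent, identically distributed labels $\xi_i$ in an arbitrary probability space, further independent uniform link variables $\eta_{ij}=\eta_{ji}$, and distances

$$
D_{ij}=f(\xi_i,\xi_j,\eta_{ij}),\qquad \mathbb P(D_{12}=D_{13})=0 .
$$

The function $f$ is measurable, symmetric in its first two arguments and independent of $N$. This covers the RPP, the RLM and tie-free sampling from any metric measure space, including fractals. The triangle inequality is not required.

Reflexive neighbors go back to Clark and Evans [3]. Schwarz and Tversky [4] compared their frequency in Euclidean, tree and other models. Pickard [5], Schilling [6] and Henze [7] obtained rank probabilities for Poisson processes, for high dimensions and for non-uniform densities. These works start from a model and compute its probabilities. An inverse problem has been studied for the law of a single distance [8, 9], but we know of no treatment for Eq. (1). The nearest analogue of our bound is Kemperman's inequality for product sets [10], which says, roughly, that a connected group has dimension at least one. Here we assume neither a group nor connectedness.

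In Sec. 2 we show that two limiting probabilities suffice to recognize Eq. (1). In Sec. 3 we exclude $d<1$, even as an approximation. In Sec. 4 we construct media for every $d\ge1$, and in Sec. 5 we prove that at $d=1$ each small scale looks like a line. Section 6 concludes, and the Appendix states two standard theorems that we use.

## 2. Two Probabilities Determine the Cox Law

Once the variables of some points and of the links among them are fixed, the *volume* of a condition on a further point $z$ is its conditional probability. Let $u_{ij}$ be the volume of the ball $\{z:D_{iz}<D_{ij}\}$. Since there are no ties, given $\xi_i$ the variables $u_{ij}$ are independent, uniform on $[0,1]$, and ordered as the $D_{ij}$ are.

For the pair $1,2$ write $u=u_{12}$ and $v=u_{21}$. Let $w$ be the volume of the union of the two balls and $c=u+v-w$ that of their intersection. The other $N-2$ points fall independently in the intersection, the two crescents or the exterior. Hence, with mult denoting the multinomial probability,

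$$
P^N_{m,n}=(N-1)\sum_i\mathbb E\,\mathrm{mult}(i,\,m-1-i,\,n-1-i,\,N-m-n+i;\ c,\,w-u,\,w-v,\,1-w). \tag{2}
$$

This is symmetric in $m$ and $n$. In particular,

$$
P^N_{1,1}=(N-1)\,\mathbb E(1-w)^{N-2},\qquad P^N_{1,2}=(N-1)(N-2)\,\mathbb E[(w-u)(1-w)^{N-3}]. \tag{3}
$$

Assume that $P^N_{1,1}\to\alpha>0$ and $P^N_{1,2}\to\beta$, and set

$$
p=\frac1\alpha-1,\qquad \Delta=\alpha(1-\alpha)-\beta .
$$

The Cox values are $\alpha=1/(1+p)$ and $\beta=p/(1+p)^2$, for which $\Delta=0$.

Write $\mathbb E[Z;A]$ for the expectation of $Z$ restricted to the event $A$. The Tauberian theorem of the Appendix turns Eq. (3) into

$$
\mathbb P(w<t)=\alpha t+o(t),\qquad \mathbb E[w-u;\,w<t]=\tfrac12\beta t^2+o(t^2)\qquad(t\to0).
$$

Thus $\mathbb E[u;w<t]=\frac12(\alpha-\beta)t^2+o(t^2)$. Let $A_t$ be the event that exactly one of $\alpha w<t$ and $u<t$ holds. Then

$$
\mathbb E\big[|u-t|;A_t\big]=\mathbb E[u-t;\,\alpha w<t]-\mathbb E[u-t;\,u<t]=\frac{\Delta}{2\alpha^2}\,t^2+o(t^2).
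$$

Because $u$ is uniform, the left side is at least $\mathbb P(A_t)^2/4$. It follows that $\Delta\ge0$ and

$$
\mathbb P(A_t)=\theta t . \tag{4}
$$

Here and below, $\theta$ denotes any function of $t$ with $\limsup_{t\to0}|\theta|\le C\sqrt\Delta$, where $C$ depends only on a positive lower bound for $\alpha$. When $\Delta=0$ it simply means $o(1)$.

It is convenient to replace the distance by a symmetric volume. Define the *level* of a pair as

$$
h_{ij}=\bar u+\zeta_{ij}\bar u^2,\qquad \bar u=\max(u_{ij},u_{ji}),
$$

where the $\zeta_{ij}=\zeta_{ji}$ are new independent link variables, uniform on $[0,1]$. The quadratic term only serves to make all levels distinct.

Write $h=h_{12}$. Equation (4) also holds with $v$ in place of $u$, and $\mathbb P(\bar u<t\le h)\le2t^2$. Therefore

$$
\mathbb P(u<t\le h)=\theta t,\qquad \mathbb E[h^j;\,h<t]=\frac{t^{j+1}}{j+1}+\theta t^{j+1}\quad(j=0,1,2). \tag{5}
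$$

On the event $h<t$, the expectation of $h-u$ is at most $\int_0^t\mathbb P(u<s\le h)\,ds$, and that of $|\alpha w-u|$ is at most $\int_0^{2t}\mathbb P(A_s)\,ds$. Consequently

$$
\mathbb E\big[\,|u-h|+|v-h|+|w-(1+p)h|\,;\ h<t\big]=\theta t^2 . \tag{6}
$$

Now let $\Delta=0$. Since $w\le u+v$, Eq. (6) gives $p\le1$. By Eqs. (5) and (6), $N$ times the law of $(Nu,Nv,Nw)$ converges vaguely to the image of Lebesgue measure $d\mu$ under $\mu\mapsto(\mu,\mu,(1+p)\mu)$.

In these variables each multinomial term of Eq. (2) converges locally uniformly to a product of three Poisson probabilities. For large $N$ it is at most $(1+Nw)^{m+n}e^{-Nw/2}$, and $\mathbb P(w<t)\le t$, so the tails are uniformly small. The limit of Eq. (2) is therefore

$$
\int_0^\infty d\mu\;e^{-(1+p)\mu}\sum_i\frac{[(1-p)\mu]^i\,(p\mu)^{m+n-2-2i}}{i!\,(m-1-i)!\,(n-1-i)!} .
$$

This is the integral evaluated in Ref. [2], and it equals Eq. (1). We have proved:

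**Result 1.** *Suppose that $P^N_{1,1}\to\alpha>0$ and $P^N_{1,2}\to\beta$ in a medium. Then $\beta\le\alpha(1-\alpha)$. If equality holds, then $p=1/\alpha-1\le1$ and $P^N_{m,n}\to\mathrm{cox}_{m,n}(p)$ for all $m,n$.*

## 3. Low Dimensionalities

We keep the assumption that the limits $\alpha>0$ and $\beta$ exist, but allow $\Delta>0$.

### 3.1. Lenses and Crescents

Let $G_t$ be the graph joining $i$ and $j$ when $h_{ij}<t$. Apart from the tie-breaking term, it joins two points when each lies in the other's ball of volume $t$. It is thus the graph of mutual neighbors at scale $t$.

The neighborhood $S_i(t)=\{z:h_{iz}<t\}$ has a volume $V_i(t)$ that depends only on $\xi_i$. By $h_{iz}\ge u_{iz}$ and Eq. (5),

$$
V_i(t)\le t,\qquad \mathbb E[t-V_i(t)]=\theta t . \tag{7}
$$

For the pair $1,2$, at its own level $h$, define the lens $L=S_1(h)\cap S_2(h)$ and the crescents $X=S_1(h)\setminus L$ and $Y=S_2(h)\setminus L$. Denote their volumes by $V_L,V_X,V_Y$.

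Both $S_1(h)$ and the ball $\{z:u_{1z}<u\}$ contain $S_1(u)$ and lie inside $\{z:u_{1z}<h\}$. Their symmetric difference thus has volume at most $(h-u)+(u-V_1(u))$. Since $u$ is uniform given $\xi_1$,

$$
\mathbb E[u-V_1(u);\,u<t]=\int_0^t\mathbb E[s-V_1(s)]\,ds=\theta t^2 .
$$

The same holds at point 2, so Eq. (6) yields

$$
\mathbb E\big[\,|V_L-(1-p)h|+|V_X-ph|+|V_Y-ph|\,;\ h<t\big]=\theta t^2 . \tag{8}
$$

### 3.2. Counting Triangles

Let $T_i(t)$ be the probability, given $\xi_i$, that two further points form a triangle of $G_t$ with $i$. It is nondecreasing and at most $t^2$. We estimate it in two ways.

First, each triangle has a unique pair of highest level, and its third point lies in the lens of that pair. Hence

$$
\mathbb E\,T_1(t)=3\,\mathbb E[V_L;\,h<t]=\tfrac32(1-p)t^2+\theta t^2 .
$$

In Euclidean space $\frac32(1-p_d)$ is the clustering coefficient found by Dall and Christensen [11]. Using again that $u$ is uniform given $\xi_1$,

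$$
\mathbb E[T_1(h);\,h<t]\ \ge\ \mathbb E[T_1(u);\,u<t]-t^2\,\mathbb P(u<t\le h)=\tfrac12(1-p)t^3+\theta t^3 . \tag{9}
$$

Second, fix the pair $1,2$. Let $e(A,B)$ be the conditional probability that $3\in A$, $4\in B$ and $h_{34}<h$. Splitting each neighborhood into lens and crescent gives

$$
T_1(h)+T_2(h)=2\,e(L,\,L\cup X\cup Y)+e(X,X)+e(Y,Y). \tag{10}
$$

The terms on the right are controlled as follows:

1. The neighborhood of point 3 has volume at most $h$, so $e(L,L\cup X\cup Y)\le hV_L$.
2. The difference $V_X^2-e(X,X)$ counts non-adjacent pairs in $X$. Its expectation on $h<t$ is
$$\kappa(t)=\mathbb P\big(\max(h_{13},h_{14})<h_{12}<\min(t,h_{23},h_{24},h_{34})\big).$$
3. By symmetry, $V_Y^2-e(Y,Y)$ has the same expectation.

Take the expectation of Eq. (10) on $h<t$. Equations (5), (8) and (9) give

$$
(1-p)t^3+2\kappa(t)\le\tfrac23(1-p+p^2)t^3+\theta t^3,
$$

that is,

$$
0\le\kappa(t)\le\frac{(2p-1)(p+1)}{6}\,t^3+\theta t^3 . \tag{11}
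$$

If $\alpha\ge2/3$, the constant in $\theta$ is absolute. Since $\alpha-2/3=(1-2p)/[3(1+p)]$, we obtain:

**Result 2.** *There is an absolute constant $C$ such that every medium with $P^N_{1,1}\to\alpha>0$ and $P^N_{1,2}\to\beta$ satisfies*

$$
\alpha\le\tfrac23+C\sqrt{\alpha(1-\alpha)-\beta}\, .
$$

*In particular, for each $0\le d<1$, no medium has $(\alpha,\beta)$ equal, or sufficiently close, to the Cox values of dimensionality $d$.*

The couple density $\alpha$ alone would not show this. Let the labels be sequences of independent bits, each equal to 1 with probability $a$. Put $D_{ij}=2^{-k}(1+\eta_{ij})$, where $k$ is the length of the common prefix. Then $w$ is the probability $\pi$ of that prefix, and $\mathbb P(w<t)=2a(1-a)\sum_{\pi<t}\pi^2$, summed over finite words.

If $\ln a/\ln(1-a)$ is irrational, the renewal theorem, used as in the analysis of tries [12], gives

$$
\alpha=\frac{2a(1-a)}{-a\ln a-(1-a)\ln(1-a)} .
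$$

Near $a=1/2$ this is about $0.72$, between the Cox values for $d=1$ and $d=0$.

## 4. Diluted Ring Model

Uniform points on a ring of unit length realize $p=1/2$. To obtain larger $p$, give each point one of $q\ge2$ equally likely colors, and fix $0<b\le1$. Call a pair *open* if its colors differ and $\eta_{ij}\le b$. If $r$ is the separation along the ring, put $D_{ij}=r$ for open pairs and $D_{ij}=1+r$ otherwise. Adding 2 to all distances between distinct points would enforce the triangle inequality without changing any rank.

An open pair with $r\le1/3$ has

$$
u=v=2rb\,\frac{q-1}{q},\qquad c=rb^2\,\frac{q-2}{q},
$$

and for all other pairs $u$ is bounded away from zero. Thus, whenever $u$ is small, $w=(1+p)u$ with

$$
1-p=\frac{b\,(q-2)}{2(q-1)} . \tag{12}
$$

As $u$ is uniform, Eq. (3) gives $\alpha=1/(1+p)$ and $\beta=p/(1+p)^2$, and Result 1 applies.

The choice $q=2$ gives $p=1$. For $1/2<p<1$, Eq. (12) has a solution $b\le1$ for every large $q$. These media differ locally: for small $t$, the probability that $q$ given points form a clique of $G_t$ is of order $t^{q-1}$, while $q+1$ points never do. Together with Result 2, this answers our question.

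**Result 3.** *Let $0\le d\le\infty$. A medium with $P^N_{m,n}\to\mathrm{cox}_{m,n}(p_d)$ for all $m,n$ exists if and only if $d\ge1$. For $1<d<\infty$ there are infinitely many, distinguished by the size of the largest clique of $G_t$ for small $t$.*

For example, $q=4$ and $b=15/16$ give $p=11/16=p_3$. This ring has exactly the limiting neighborhood probabilities of three-dimensional space.

## 5. The Critical Dimensionality

Assume now that $\alpha=2/3$ and $\beta=2/9$, so that $p=1/2$ and $\theta=o(1)$. We use the graphs called claw, hole, net and tent, which are described in the Appendix.

Let $\epsilon\to0$, and call an event concerning $k$ points *negligible* if its probability is $o(\epsilon^{k-1})$. By Eq. (7), requiring one more point to be joined to them in $G_{K\epsilon}$, with $K$ fixed, multiplies the probability by at most $kK\epsilon$. So it is negligible for a fixed number of points to be connected in $G_{K\epsilon}$ while some of them display a negligible event.

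For fixed $K,\delta>0$, the following events are negligible:

- **(N1)** $V_1(K\epsilon)<(K-\delta)\epsilon$, by Eq. (7).
- **(N2)** $h<K\epsilon$ and one of $|u-h|$, $|v-h|$, $|V_L-h/2|$, $|V_X-h/2|$, $|V_Y-h/2|$ exceeds $\delta\epsilon$, by Eqs. (6) and (8).
- **(N3)** Four given points induce a claw in some $G_t$ with $t\le K\epsilon$. Up to relabeling, this is the event defining $\kappa(K\epsilon)$, so Eq. (11) applies.

### 5.1. Absence of Holes

The idea is that, without claws, a hole cannot acquire new neighbors as $t$ grows.

We begin with squares. After relabeling, a square induced in some $G_t$ with $t\le\epsilon$ implies the event

$$
Q:\qquad s:=\max(h_{13},h_{14},h_{23},h_{24})<\epsilon,\qquad s<h_{34}<h_{12}.
$$

Put $r=\min(h_{34},3\epsilon)$. The square is induced in $G_t$ for $s<t\le r$. Let $B$ be the volume of the points that form a claw with three of its corners in some $G_t$, $t\le3\epsilon$. By (N3), $\mathbb E[B;Q]=o(\epsilon^4)$. Fixing $0<\delta<1$ and discarding a negligible event, we may assume $B\le\delta\epsilon$.

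Take a point $z$ that forms no such claw, and let $s<t\le r$. If $z$ is adjacent in $G_t$ to a corner, it is also adjacent to a neighboring corner. So it belongs to $S_1(t)\cup S_2(t)$ exactly when it belongs to $S_3(t)\cup S_4(t)$.

Moreover, the lowest level from $z$ to a corner cannot lie in $[s,r)$, because just above that level $z$ would be adjacent to a single corner. Its membership is therefore the same for all $t\in(s,r]$. Writing $V_{ij}(t)$ for the volume of $S_i(t)\cup S_j(t)$, we get

$$
|V_{12}(t)-V_{34}(r)|\le\delta\epsilon\qquad(s<t\le r). \tag{13}
$$

If $r=3\epsilon$, taking $t=\epsilon$ gives $V_3(3\epsilon)\le(2+\delta)\epsilon$, which is negligible by (N1). Otherwise $r=h_{34}$. By (N2) we may then assume that $|V_{34}(r)-3r/2|\le3\delta\epsilon$, and that $u_{34}$ and $u_{43}$ are within $\delta\epsilon$ of $r$.

Given the variables of points 1, 2 and 3, the function $V_{12}$ is fixed and $u_{34}$ is uniform. Also $\mathbb P(h_{13}<\epsilon,\,h_{23}<\epsilon)\le\epsilon^2$. For a fixed integer $J$, one of two cases holds:

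1. The interval $(s,r]$ contains a point $j\epsilon/J$ with $1\le j\le3J$. By Eq. (13), $u_{34}$ is within $4\delta\epsilon$ of $\frac23V_{12}(j\epsilon/J)$. This case has probability at most $24J\delta\epsilon^3$.
2. We have $r-s\le\epsilon/J$. Then $u_{34}$ is within $(1/J+\delta)\epsilon$ of $h_{13}$ or $h_{23}$, or the same holds with 3 and 4 exchanged. This case has probability at most $8(1/J+\delta)\epsilon^3$.

Letting $\epsilon\to0$, then $\delta\to0$, then $J\to\infty$ shows that $Q$ is negligible. We may of course replace $\epsilon$ by any fixed multiple of it.

Next suppose that $k\ge5$ points induce a hole in some $G_t$ with $t\le\epsilon$, and put $K=k+2$. Outside a negligible event, they contain no induced square up to level $K\epsilon$, and each has $V_i(K\epsilon)\ge(k+1)\epsilon$. Adding a chord to a hole of length at least five leaves a shorter hole. Hence there is a decreasing family of vertex sets $Z_t$, for $\epsilon\le t\le K\epsilon$, such that $Z_t$ is a hole of $G_t$.

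Choose $i\in Z_{K\epsilon}$. The points of $S_i(K\epsilon)$ lying in none of the $k$ sets $S_j(\epsilon)$ have volume at least $\epsilon$. For such a point, the number of $G_t$-neighbors in $Z_t$ starts at zero, ends positive, and rises by at most one at a time. When it equals one there is a claw. So $\epsilon$ times the probability of our event is $o(\epsilon^k)$, by (N3).

We can therefore add to the list, for all fixed $k\ge4$ and $K$:

- **(N4)** $k$ given points induce a hole in some $G_t$ with $t\le K\epsilon$.

### 5.2. Emergence of the Line

Fix a connected graph $F$ on $\{1,\dots,k\}$ with $k\ge2$, a number $0<\delta<1/10$ and a large $M$. Sample $N=\lfloor M/\epsilon\rfloor$ points. Let $U$ be the set of points within $k+1$ steps of point 1 in $G_{20\epsilon}$. We claim that, with probability tending to one as first $\epsilon\to0$ and then $M\to\infty$:

- **(a)** no $G_t$ with $t\le20\epsilon$ has an induced claw or hole inside $U$;
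- **(b)** for $\tau=1$ and $\tau=20$, every point of $U$ has degree within $\delta M$ of $\tau M$ in $G_{\tau\epsilon}$;
- **(c)** for the same $\tau$, every clique of $G_{\tau\epsilon}$ inside $U$ has at most $(\tau/2+\delta)M$ points.

Indeed, a tuple of fixed size in $U$, together with paths to point 1, is a connected set of some bounded size $j$. There are at most $N^{j-1}$ choices for this set. For fixed $M$, any given negligible event therefore occurs somewhere in $U$ with probability $o(1)$. The mean size of $U$ stays bounded as $\epsilon\to0$, so very long holes are uniformly unlikely. This proves (a).

We may likewise exclude (N1) and (N2) in $U$, with $\delta/2$ in place of $\delta$. Given a path from point 1, the number of other sample points in the neighborhood of its endpoint, or in the lens of its last pair, is binomial with mean at most $20M$. A deviation of $\delta M/4$ has probability exponentially small in $M$, while the mean number of paths of length at most $k+2$ is polynomial in $M$. This proves (b). It also proves (c), since a clique consists of its highest pair and points in the lens of that pair.

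Assume (a)–(c), and let $U_0$ be the set of points within $k$ steps of point 1 in $G_\epsilon$. The graph $G_\epsilon$ has no induced tent in $U_0$. Otherwise, removing the tent's highest link would leave a claw or a square induced at a lower level.

Suppose that it has an induced net, with triangle $x_1x_2x_3$ and pendant links $x_iy_i$. Below, $j\ne i$. A new link $y_ix_j$ would create a claw at $x_j$, and a new link $y_iy_j$ a square. So the net remains induced up to level $20\epsilon$. Take a point $z\in U$ with no $G_\epsilon$-neighbor in the net, and follow its links to the net in increasing order, up to level $20\epsilon$:

1. The first goes to some $y_i$, since a link to $x_i$ would create a claw there.
2. The second can only go to $x_i$, since a link to $x_j$ creates a claw and a link to $y_j$ a pentagon.
3. There is no third, since a link to $x_j$ creates a claw and a link to $y_j$ a square.

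Those points $z$ that are adjacent to $x_1$ in $G_{20\epsilon}$ are thus not adjacent to $x_2$. As there is no claw at $x_1$, they form a clique. By (b) there are at least $(20-\delta)M-6(1+\delta)M$ of them, which contradicts (c).

By the theorem in the Appendix, $G_\epsilon$ restricted to $U_0$ is a unit interval graph. Number its points from left to right by consecutive integers, giving point 1 the number 0.

A point within $k-1$ steps of point 1 has all its neighbors in $U_0$. Those on its right occupy the next consecutive integers and form a clique, and similarly on its left. By (c) each side has at most $(1/2+\delta)M$ points, so by (b) each has at least $(1/2-2\delta)M$.

Let $R$ count the tuples $(1,i_2,\dots,i_k)$ that induce $F$ in $G_\epsilon$. Building them along a spanning tree of $F$ identifies them with the integer tuples $(0,n_2,\dots,n_k)$ in which $|n_i-n_j|<M/2$ exactly for the links of $F$. The only exceptions have a repeated entry or some $|n_i-n_j|$ within $2\delta M$ of $M/2$. For $M\ge1/\delta$ they number $O(\delta M^{k-1})$. Hence $R=M^{k-1}[\lambda_F+O(\delta)]$, where, with $s_1=0$,

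$$
\lambda_F=\mathrm{Leb}\big\{(s_2,\dots,s_k)\in\mathbb R^{k-1}:\ \text{for all } i<j,\ \ |s_i-s_j|<\tfrac12\iff ij\in F\big\}. \tag{14}
$$

Two tuples counted by $R$ form a connected set of at most $2k-1$ points containing point 1, so $\mathbb ER^2=O(M^{2k-2})$. By the Cauchy–Schwarz inequality, the failure of (a)–(c) contributes $o(M^{k-1})$ to $\mathbb ER$. Finally, $\mathbb ER$ is $(1+o(1))(M/\epsilon)^{k-1}$ times the probability that points $1,\dots,k$ induce $F$. Letting $\epsilon\to0$, $M\to\infty$ and $\delta\to0$ in this order gives:

**Result 4.** *Suppose that $P^N_{1,1}\to2/3$ and $P^N_{1,2}\to2/9$ in a medium. Then, for every connected graph $F$ on $\{1,\dots,k\}$ with $k\ge2$,*

$$
\lim_{t\to0}\ t^{1-k}\,\mathbb P(\text{points }1,\dots,k\text{ induce }F\text{ in }G_t)=\lambda_F ,
$$

*which is the value for uniform points on a line.*

The line may depend on the scale. Give uniform points on the ring independent velocities, uniform in $[-1/5,1/5]$, and let $D_{ij}$ be the unique time $t$ at which their separation equals $t/2$. For small $D_{12}$ we have $u=v=D_{12}$ and $w=3u/2$, so Result 4 applies.

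Now take a small $\rho$, three points at rest at $-\rho$, $\rho$ and $100\rho$, and a fourth that leaves the origin with velocity $1/5$. The fourth is closer to each of the first two than they are to each other, so on a line it would lie between them. Yet it is the nearest neighbor of the distant third point. No static arrangement on a line orders its distances in this way, and the ordering survives small perturbations.

## 6. Conclusion

The Cox formula is the thermodynamic limit of a random medium precisely for $d\ge1$, as Table 1 summarizes. The obstruction is Eq. (11): below $d=1$, the density of claws would have to be negative. At $d=1$ it vanishes, and this forces the geometry of the line at each small scale.

| $d$ | $p_d$ | $P_{1,1}$ | $P_{1,2}$ | Media with these limits |
|---|---|---|---|---|
| $0$ | $1/3$ | $3/4$ | $3/16$ | none |
| $0<d<1$ | in $(1/3,1/2)$ | $(1+p_d)^{-1}$ | $p_d(1+p_d)^{-2}$ | none |
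| $1$ | $1/2$ | $2/3$ | $2/9$ | all look like a line at each small scale |
| $1<d<\infty$ | in $(1/2,1)$ | $(1+p_d)^{-1}$ | $p_d(1+p_d)^{-2}$ | infinitely many local structures |
| $\infty$ | $1$ | $1/2$ | $1/4$ | include the RLM and the two-color ring |

*Table 1. Realizability of the Cox probabilities.*

Our examples for non-integer $d$ use independent link variables, as the RLM does. We have not determined which non-integer $d$ can be realized by a measure on a Euclidean space with its usual distance, nor the full set of attainable pairs below the parabola $\beta=\alpha(1-\alpha)$.

## Appendix: Two Standard Theorems

### A.1. Karamata's Tauberian Theorem

Let $\nu$ be a finite positive measure on $[0,1]$ and $j$ a positive integer. If $N^j\int(1-w)^N\,d\nu(w)\to A\in[0,\infty)$ as the integer $N\to\infty$, then

$$
\nu([0,t))=(A/j!+o(1))\,t^j\qquad(t\to0).
$$

This is Theorem 1.7.1′ of Ref. [13] in the variable $-\ln(1-w)$. Monotonicity in $N$ extends the hypothesis from integer to real $N$.

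### A.2. Unit Interval Graphs

A finite graph is a *unit interval graph* if its vertices can be placed on the real line so that two are adjacent exactly when they are less than one unit apart. By the theorem of Wegner and Roberts [14, 15], this holds if and only if it has none of the following induced subgraphs:

- the *claw*: a vertex joined to three mutually non-adjacent vertices;
- a *hole*: a chordless cycle of length at least four, called a *square* when the length is four;
- the *net*: a triangle with one pendant vertex attached to each corner;
- the *tent*: a triangle with, for each side, one extra vertex joined only to the two ends of that side.
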